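# Hyperparameter Deception Is Detectable, and How Many Trials It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conclusion drawn from hyperparameter optimization (HPO) is deceptive if a demon, choosing search distributions and discarding runs within time $t$, could have led us to its opposite. Cooper, Lu, Forde and De Sa describe an ideal reasoner that withholds exactly these conclusions, but leave open how to find out what the demon could do. We determine the cost of finding out, for random search whose distribution may vary within a bounded ratio. From $n$ ordinary trials, the reciprocal of the demon's optimal time can be estimated with error $O(n^{-1/2})$. This holds for every task, every search space and every rule for drawing conclusions from trials, against a demon that adapts across any number of logs. As a result, $\Theta(t^2)$ trials are necessary and sufficient to detect deception, and $\Theta(Kt)$ when conclusions rest on one log of $K$ trials. When training has noise that the demon cannot control, the cost is $t^3$ up to logarithmic factors.

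## 1 Introduction

Comparing two learning algorithms requires tuning both, and tuning requires choosing where to search. That choice can decide the comparison [17, 8]. A reader who sees a single search therefore wants to know whether another reasonable search would have told a different story.

Cooper et al. [9] made this question precise. In their logic, $\mathcal Bp$ says that we conclude $p$ from a set of HPO logs. The formula $\Diamond_t\phi$ says that a demon who knows the task, picks the search distributions and erases unwanted logs can bring about $\phi$ in expected time $t$. From a naive reasoner $\mathcal B_{\rm n}$ they define an ideal one,

$$\mathcal B_*p\;\equiv\;\mathcal B_{\rm n}p\;\wedge\;\neg\Diamond_t\mathcal B_{\rm n}\neg p .\tag{1}$$

They set (1) aside as illustrative, because evaluating $\Diamond_t$ may be impractical. In its place they build a defense that demands unanimity among many repetitions of a $K$-trial search. That defense uses a number of trials exponential in $K$. It prevents contradictions, but does not say whether the original result could have been overturned.

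Evaluating $\Diamond_t$ means optimizing over all adaptive strategies, each of which makes a choice for every configuration, on a task that we have barely sampled. **We show that a random table of about $t^2$ trials nevertheless determines what the demon can do in time $t$, and that no method can use fewer.** Specifically, we:

- Define an *audit*, a procedure that evaluates $\Diamond_t$ by running trials (Section 3).
- Prove that simulating the demon on a table is a valid audit, with no dependence on the size of the search space or the complexity of the reasoner. This implements (1) (Section 4).
- Prove matching lower bounds, and show that training noise raises the exponent from 2 to 3 (Section 5).

## 2 Preliminaries: Problem Intuition and Earlier Work

There are $m$ random-search procedures [4], for example one per optimizer. Procedure $j$ has a finite configuration space $\Lambda_j$, of any size, and a reference distribution $\mu_j$. A *trial* is a configuration together with the measurements from training it, and takes one unit of time. The *task* is the unknown rule that produces the measurements.

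A task is *reproducible* if the measurements are a function of the configuration, as when the training seed counts as a hyperparameter. It is *noisy* if they are drawn afresh from a finitely supported distribution that depends on the configuration. Tasks are reproducible until Section 5.

**Definition 1.** Fix $\Gamma>1$. For a distribution $x$ on a finite set, let
$$\mathcal C(x)=\Big\{\,\frac{w\,x}{\langle w,x\rangle}\;:\;1\le w\le\Gamma\text{ pointwise}\Big\}.$$
A run of procedure $j$ takes as hyper-hyperparameters a length $k\ge1$ and a distribution $\nu\in\mathcal C(\mu_j)$. It returns a *log*, consisting of $j$ and $k$ independent trials with configurations drawn from $\nu$.

This is the regime of [9, Theorem 1], which bounds the Rényi-$\infty$ divergence between allowable distributions by $\gamma$. Members of $\mathcal C(\mu)$ satisfy that bound with $\gamma=2\log\Gamma$. Conversely, every class that satisfies it and contains $\mu$ lies in $\mathcal C(\mu)$ for $\Gamma=e^{2\gamma}$. As in the proof of that theorem, each run uses fresh randomness. We assume that conclusions depend on the logs as defined here, and not on a description of $\nu$ or of the search seed.

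**An example of a table that misleads.** Let $\mu$ be uniform on a huge space in which 40% of the configurations are good. Sample a table, and put weight $\Gamma$ on the good configurations that happen to be in it. On the table, the frequency of good trials rises by a constant. On the real task it barely moves. So the table is wrong about individual search distributions, and uniform convergence fails.

Here the real demon can match the table's demon by upweighting *all* good configurations. For a reasoner that applies an arbitrary function to many trials, there is no evident notion of "good". We must show that a matching strategy exists anyway.

**What is already known?** Dodge et al. [10] resample a log to predict best-of-$K$ performance under a fixed search distribution. Worst-case reweighting of an average is well studied in sensitivity analysis [1, 12].

For arbitrary functions of $k$ draws, the closest results are subsampling theorems. For additive error $\varepsilon$, Blanc and Valiant [6] use $O(k^4/\varepsilon^4)$ samples when each point has a bounded number of possible corruptions. Bernasconi et al. [5] use $\tilde O(k^{12}/\varepsilon^6)$ for constraint satisfaction of arity $k$. For fixed arity, Bei and Wu [2] obtain the optimal $\varepsilon^{-2}$, as do Bender and Krauthgamer [3] for Max-Cut.

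These results concern one batch of draws. They allow choices to have weight zero, which we do not. For two-sided reweighting, our Theorem 2 gives $O(k^2/\varepsilon^2)$, together with the relative-error control that repeated attempts require. Our Theorem 1 treats sequential strategies with no bound on their length.

## 3 Auditing Epistemic HPO

Erasing is free, so the demon may keep every log and choose what to show at the end.

**Definition 2.** A *history* is a finite sequence of logs. A *goal* $\mathcal G$ is a set of nonempty histories that is closed under adding logs at the beginning or end. The *deception time* $T$ is the infimum of the expected number of trials over strategies that reach $\mathcal G$ with probability one. A strategy knows the task and chooses each run after seeing the previous logs. The *deception rate* is $\rho=1/T\in[0,1]$.

Let $\phi$ be a formula whose truth is determined by the logs, such as $\mathcal B_{\rm n}\neg p$, and let $\mathcal L$ be the logs already in hand. Put a history in $\mathcal G$ if $\phi$ holds for some subcollection of its logs and those of $\mathcal L$. We exclude the trivial case in which erasing alone suffices. Then $\mathcal L\models\Diamond_t\phi$ holds if $T<t$ and fails if $T>t$.

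A *$K$-trial goal* is the special case, with $m=1$, of obtaining one log of exactly $K$ trials that passes a given test. This is the setting of the defense in [9].

**Definition 3.** A *$(t,\varepsilon)$-audit* for $\mathcal G$ is an algorithm that does not know the task and trains configurations of its choice, possibly adaptively. On every task, with probability at least $2/3$, it answers "yes" if $T\le t$ and "no" if $T\ge(1+\varepsilon)t$. Its *cost* is its maximum number of trials.

## 4 Constructing an Audit from a Table

**Informally,** we run ordinary random search and then treat the resulting table as the whole world. **Formally,** let $P^j$ be the law of a trial under $\mu_j$. The demon's allowable trial laws are then exactly $\mathcal C(P^j)$. Draw $n$ trials from each $P^j$, with empirical distribution $\hat P^j$. Let $\hat\rho$ be the deception rate when the allowable laws are $\mathcal C(\hat P^j)$. Finding $\hat\rho$ requires no further training.

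**Theorem 1.** *For every goal, every reproducible task and every $n$,*
$$\mathbb E\,|\hat\rho-\rho|\le\frac{C}{\sqrt n},\qquad C=O\big(\Gamma^3\log^2(2m\Gamma)\big).$$
*Hence, for fixed $\Gamma,m$ and all $\varepsilon\le1$, every goal has a $(t,\varepsilon)$-audit of cost $O(t^2/\varepsilon^2)$.*

**Theorem 2.** *For every $K$-trial goal and reproducible task,*
$$\mathbb E\,|\hat\rho-\rho|\le C_\Gamma\Big(\sqrt{K\rho/n}+K/n\Big).$$
*Hence, for $\varepsilon\le 1$, every such goal has a $(t,\varepsilon)$-audit of cost $O(Kt/\varepsilon^2)$.*

Both audits answer "yes" when $\hat\rho\ge(1-\varepsilon/4)/t$. Their guarantees follow from Markov's inequality, since $T\ge(1+\varepsilon)t$ implies $\rho\le(1-\varepsilon/2)/t$. A majority vote over $O(\log(1/\delta))$ tables reduces the error probability to $\delta$.

**Implementing the ideal reasoner.** Let $\hat{\mathcal B}p$ hold when $\mathcal B_{\rm n}p$ holds and the amplified audit for $\mathcal B_{\rm n}\neg p$ answers "no". With probability at least $1-\delta$,
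$$\mathcal B_{\rm n}p\wedge\neg\Diamond_{(1+\varepsilon)t}\mathcal B_{\rm n}\neg p\;\Longrightarrow\;\hat{\mathcal B}p\;\Longrightarrow\;\mathcal B_{\rm n}p\wedge\neg\Diamond_t\mathcal B_{\rm n}\neg p .$$
So $\hat{\mathcal B}$ is the reasoner (1), up to a factor $1+\varepsilon$ in the budget.

**Why the demon cannot overfit the table.** We compare a table with a random half of itself. For one log, first-order optimality and contraction [11] reduce the demon's gain to a linear expression. This reduction, with repeated halving, follows the same outline as [2]; see also [3]. We include a quadratic offset, as in [13].

The main new step is Lemma 3, which bounds the Fisher information of a mixture of i.i.d. laws. It saves a factor of $k$ over Cauchy–Schwarz, without which the argument would give a cubic bound. Its averaging over sample sizes is borrowed from correlation rounding [14].

We then combine logs through a concave potential. Each log is charged for the information that the preceding history carries about the table, in the spirit of [15, 16]. The proofs are in Appendices B and C.

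## 5 Lower Bounds and Noisy Training

An auditor could choose its trials more cleverly than by random search. In the worst case this does not help, even for a large gap $\varepsilon$.

**Theorem 3.** *Fix $\Gamma>1$ and $\varepsilon>0$. For all large $K$ and all $t\ge16K$, there are a search space and a $K$-trial goal for which every $(t,\varepsilon)$-audit on reproducible tasks has cost $\Omega(Kt)$. Taking $K=\lfloor t/16\rfloor$ gives $\Omega(t^2)$.*

On a noisy task, the demon can favor a configuration but cannot favor a lucky outcome of that configuration. A table with one outcome per row confuses the two. The remedy is to train each row about $t$ times, and this extra factor is unavoidable.

**Theorem 4.** *Fix $\Gamma>1$ and $m$, and allow noisy tasks.*

*(a) For $\varepsilon\le1$, every goal has a $(t,\varepsilon)$-audit of cost $O(t^3/\varepsilon^4)$.*

*(b) For fixed $\varepsilon>0$ and all large $t$, there are a search space and a goal for which every $(t,\varepsilon)$-audit has cost $\Omega(t^3/\log^9t)$.*

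Both theorems are proved in Appendix D.

## 6 Conclusion and Practical Takeaways

Whether HPO could have deceived us is an empirical question, and its cost is polynomial in the demon's budget.

- **Publish the whole table.** The same trials serve for any claim fixed independently of them. The auditor must generate or trust those trials.
- **Size tabular benchmarks by the budget being studied.** About $t^2$ random rows suffice for all goals at budget $t$, whatever the dimension of the search space.
- **Say whether seeds are part of the search.** The worst-case exponent is 2 if they are and 3 if they are not.

Our bounds count training runs. Computing $\hat\rho$ for an arbitrary reasoner may still be expensive. Some bound on $\Gamma$ is needed, since an unrestricted demon can exploit a single hidden configuration. We have not closed the logarithmic gap in Theorem 4, and our lower bounds treat $\varepsilon$ as a constant.

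## A Glossary

| Symbol | Meaning |
|---|---|
| $\rho(x)$ | Deception rate when procedure $j$ draws from members of $\mathcal C(x^j)$ |
| $A,\ \tau,\ B$ | A strategy's success probability, its number of trials, and $\mathbb E\tau$ |
| move | One run of a procedure |
| plan | A deterministic strategy with bounded $\tau$ and at least one move |
| $Q^k(g)$ | Mean of $g$ on $k$ independent draws from $Q$ |
| $\psi(u)$ | $\max(u,\Gamma u)$ |
| $u_+$ | $\max(u,0)$ |

Strategies stop when they reach the goal. In the appendix they may also give up earlier.

## B Section 3 Appendix: Strategies and Potentials

**Lemma 1.**

*(a) Every strategy with $B<\infty$ has $A\le\rho B$, and $\rho$ is the supremum of $A/B$ over plans.*

*(b) If $0<r<\rho$, some plan has $A>rB$ and $\mathbb E\tau^2\le2B/r$. Some strategy has $A=1$, $\mathbb E\tau\le1/r$ and $\mathbb E\tau^2\le4/r^2$.*

*(c) $|\rho(x)-\rho(y)|\le\Gamma\max_j\|x^j-y^j\|_1$.*

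*Proof.* (a) Repeating a strategy with $A>0$ until it succeeds reaches $\mathcal G$ at expected cost $B/A$. So $A\le\rho B$. Conversely, truncate an almost surely successful strategy at a large cost. Its success probability tends to 1 and its cost does not increase. The truncation is a mixture of deterministic strategies, and one of them has a ratio $A/B$ at least as large.

(b) Take a plan with $A>rB$. Working back from the leaves, give up wherever the conditional success probability is less than $r$ times the expected remaining cost. This does not decrease $A-rB$, so the first move survives. The expected remaining cost is now at most $1/r$ everywhere.

If the moves have lengths $k_i$, then $\tau^2\le2\sum_ik_i\sum_{l\ge i}k_l$. Each $k_i$ is known before move $i$, so $\mathbb E\tau^2\le2B/r$. Now repeat this plan until it succeeds. The expected cost is at most $1/r$, and the expected remaining cost is always at most $2/r$. The same inequality gives $\mathbb E\tau^2\le4/r^2$.

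(c) Applying the same weights to $x^j$ and $y^j$ gives laws within total variation $\delta=\Gamma\max_j\|x^j-y^j\|_1$. Run a plan for $x$ on $y$ with the same weights, and couple each trial optimally with a simulated trial for $x$. Give up after the first log containing a disagreement. This succeeds with probability at least $A-\delta B$ at expected cost at most $B$. Apply (a), and then exchange $x$ and $y$. ∎

Fix a game with rate $\rho_0$. Let $W(h)$ be the supremum of $A-\rho_0B$ over bounded deterministic continuations from the history $h$, including stopping at once. Then $0\le W\le1$, $W=1$ on $\mathcal G$, and $W(\emptyset)=0$ by Lemma 1(a). For every allowable move of length $k$ from $h\notin\mathcal G$, producing a log $\ell$,

$$\mathbb E\,[W(h\ell)-W(h)]\le\rho_0k,\tag{2}$$

because one may make that move and then continue almost optimally.

**Lemma 2.** *Let $0<\kappa\le1/2$. Suppose that any mechanism builds a history at bounded cost. Suppose that at each move, of length $k$, the increment $g$ of $W$ satisfies*
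$$\mathbb E[g-\kappa g^2\mid\text{past}]\le\rho_0k+R$$
*for some $R\ge0$ determined by the past. Then $(1-\kappa)A\le\rho_0B+\mathbb E\sum R$, where the sum is over moves.*

*Proof.* The potential $W-\kappa W^2$ starts at 0, is nonnegative, and equals $1-\kappa$ on $\mathcal G$. Its increment is
$$(1-2\kappa W)g-\kappa g^2\le(1-2\kappa W)(g-\kappa g^2).$$
Since $0\le1-2\kappa W\le1$, the conditional mean of the increment is at most $\rho_0k+R$. Sum over moves. ∎

Lemma 1(a), inequality (2) and Lemma 2 hold for noisy tasks with the same proofs.

## C Section 4 Appendix: Proving the Upper Bounds

### C.1 The Fisher information of a mixture

**Lemma 3.** *Let $\zeta$ be a finitely valued random variable. Suppose it determines a distribution $Q$ on a finite set and a function $\xi$ with $\sum_yQ(y)\xi(y)=0$. Given $\zeta$, let $Y_1,Y_2,\dots$ be i.i.d. from $Q$. Put*
$$U_l=\mathbb E\Big[\big(\mathbb E[\xi(Y_1)\mid Y_1,\dots,Y_l]\big)^2\Big],\qquad J_l=\mathbb E\Big[\Big(\mathbb E\Big[\sum_{a\le l}\xi(Y_a)\,\Big|\,Y_1,\dots,Y_l\Big]\Big)^2\Big].$$
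*Then $J_k\le6k\,U_{2k}$.*

*Proof.* The variable $\xi(Y_a)$ has mean zero given $\zeta$ and all the other samples. So the conditional expectations in both definitions are martingales in $l$, and $U_l$ and $J_l$ are nondecreasing.

Fix $l\ge2$ and write $Z=(Y_3,\dots,Y_l)$. For $i=1,2$ define
$$a_i=\mathbb E[\xi(Y_i)\mid Y_1,Y_2,Z],\qquad b_i=\mathbb E[\xi(Y_i)\mid Y_i,Z].$$
By exchangeability, $J_l=lU_l+l(l-1)\,\mathbb E[a_1a_2]$.

Since $b_2$ does not involve $Y_1$, we have $\mathbb E[a_1b_2]=\mathbb E[\xi(Y_1)b_2]=0$. Likewise $\mathbb E[a_2b_1]=0$. Given $(\zeta,Z)$, the variables $b_1,b_2$ are i.i.d., so $\mathbb E[b_1b_2]\ge0$. Therefore
$$\mathbb E[a_1a_2]\le\mathbb E[(a_1-b_1)(a_2-b_2)]\le\mathbb E[(a_1-b_1)^2]=U_l-U_{l-1}.$$
Sum $J_l\le lU_l+l^2(U_l-U_{l-1})$ over $k<l\le2k$. This gives $kJ_k\le2k^2U_{2k}+4k^2U_{2k}$. ∎

### C.2 One log on half of a table

Let $N=2n$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, and put $\zeta_{n+i}=-\zeta_i$. For $s\in[0,1]$ define the distribution $x_s(i)=(1+s\zeta_i)/N$ on $[N]$. Thus $x_0$ is uniform on all rows, and $x_1$ is uniform on one random row from each pair.

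**Lemma 4.** *There is $C_0=O(\Gamma^3\log2\Gamma)$ with the following property. For every fixed $g:[N]^k\to[-1,1]$ and $0<\kappa\le1$, the variable*
$$R=\Big(\max_{Q\in\mathcal C(x_1)}Q^k(g-\kappa g^2)-\max_{Q\in\mathcal C(x_0)}Q^k(g)\Big)_+$$
*satisfies $\mathbb E\exp\big(\tfrac{\kappa N}{C_0k}R\big)\le e^{2k}$. In particular, $\mathbb ER\le2C_0k^2/(\kappa N)$.*

*Proof.* **Step 1: Differentiate the optimum.** Put $\kappa_s=\kappa(1-\sqrt{1-s})$, so that $\kappa_s'=\kappa/(2\sqrt{1-s})$. Put $g_s=g-\kappa_sg^2$, and note that $|g_s|\le2|g|$. Define
$$\Phi(s)=\max_{w\in[1,\Gamma]^N}Q^k(g_s),\qquad Q=wx_s/\langle w,x_s\rangle .$$
Then $R=(\Phi(1)-\Phi(0))_+$. The function $\Phi$ is continuous on $[0,1]$ and locally Lipschitz on $[0,1)$. Wherever it is differentiable, its derivative equals the partial derivative in $s$ at any maximizing $w$.

For $Y\sim Q^k$, let
$$u_Q(i)=\sum_{a\le k}\big(\mathbb E[g_s(Y)\mid Y_a=i]-\mathbb E\,g_s(Y)\big).$$
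The derivative of $Q^k(g_s)$ in $w_i$ is $x_s(i)u_Q(i)/\langle w,x_s\rangle$. At a maximizer with $s<1$, we therefore have $w_i=\Gamma$ when $u_Q(i)>0$ and $w_i=1$ when $u_Q(i)<0$. In all cases $w_iu_Q(i)=\psi(u_Q(i))$, so
$$\Phi'(s)=\frac{1}{N\langle w,x_s\rangle}\sum_i\zeta_i\,\psi(u_Q(i))-\kappa_s'\,Q^k(g^2).$$

The maximizing $Q$ lies in the set $\mathcal Q_s$ of distributions with $(1-s)/\Gamma\le NQ(i)\le2\Gamma$ for all $i$. This set does not depend on $\zeta$. Let $H_1=\{1,\dots,n\}$ and $H_2=\{n+1,\dots,N\}$. For either half $H$, put
$$X_s^H=\max_{Q\in\mathcal Q_s}\Big[\frac1N\sum_{i\in H}\zeta_i\psi(u_Q(i))-\frac{\kappa_s'}2Q^k(g^2)\Big].$$
Since $\langle w,x_s\rangle\ge1$, we obtain

$$R\le\int_0^1\big(X_s^{H_1}+X_s^{H_2}\big)_+\,ds.\tag{3}$$

**Step 2: Contract.** Fix $s$ and $H$. Define $L$ like $X_s^H$, with $\Gamma u_Q(i)$ in place of $\psi(u_Q(i))$. Then $\mathbb Ee^{\beta X_s^H}\le\mathbb Ee^{\beta L}$ for every $\beta>0$.

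To check this, replace one coordinate at a time and condition on the other signs in $H$. We must compare $a_\pm=\sup(c\pm\psi(u))$ with $b_\pm=\sup(c\pm\Gamma u)$, where the suprema run over some set of pairs $(u,c)$. Since $|\psi(u)|\le\Gamma|u|$, we have $\max a_\pm\le\max b_\pm$. Since $\psi$ is $\Gamma$-Lipschitz, we have $a_++a_-\le b_++b_-$. By convexity and monotonicity, these imply $e^{\beta a_+}+e^{\beta a_-}\le e^{\beta b_+}+e^{\beta b_-}$.

**Step 3: Bound the linear process.** Give the signs $(\zeta_i)_{i\in H}$ an arbitrary law $\pi$, with relative entropy $D$ from the uniform law. All expectations in this step are under $\pi$. Let $Q=Q(\zeta)$ attain $L$, and let $Y_1,Y_2,\dots$ be i.i.d. from $Q$ given $\zeta$. Put
$$v_i=\zeta_i\mathbf 1_{i\in H}/N,\qquad\bar v=\sum_iv_i,\qquad\xi(i)=v_i/Q(i)-\bar v,\qquad G=\mathbb E\,Q^k(g^2).$$
Then $\xi$ has mean zero under $Q$. Conditioning on $Y_1,\dots,Y_k$ and using Cauchy–Schwarz gives

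$$\mathbb E\sum_iv_iu_Q(i)=\mathbb E\Big[g_s(Y_1,\dots,Y_k)\sum_{a\le k}\xi(Y_a)\Big]\le2\sqrt{GJ_k}.\tag{4}$$

We now bound $U_{2k}$. Let $Z=(Y_2,\dots,Y_{2k})$. Bayes' rule gives
$$\mathbb E\Big[\frac{v_i}{Q(i)}\,\Big|\,Y_1=i,Z\Big]=\frac{\mathbb E[v_i\mid Z]}{\mathbb E[Q(i)\mid Z]}.$$
The denominator is $\mathbb P(Y_1=i\mid Z)$, and it is at least $(1-s)/(\Gamma N)$. Hence
$$U_{2k}\le\frac{2\Gamma}{(1-s)N}\,\mathbb E\sum_{i\in H}\big(\mathbb E[\zeta_i\mid Z]\big)^2+2\,\mathbb E\bar v^2 .$$

By Pinsker's inequality and superadditivity of relative entropy with respect to a product measure, the sum is at most twice the relative entropy of the posterior law of the signs from uniform. That relative entropy has mean $D+I(\zeta;Z)$. Since $NQ(i)\le2\Gamma$, the mutual information is at most $2k\log2\Gamma$.

For uniform signs, the exponential of $(\sum_{i\in H}\zeta_i)^2/(4n)$ has mean at most $\sqrt2$. The Gibbs variational inequality therefore gives $\mathbb E\bar v^2\le2(D+1)/N$. Combining these bounds with Lemma 3,
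$$J_k\le O(\Gamma\log2\Gamma)\,\frac{k(k+D)}{(1-s)N}.$$
By (4), for some $C_1=O(\Gamma^3\log2\Gamma)$,
$$\mathbb E_\pi L\le2\Gamma\sqrt{GJ_k}-\frac{\kappa_s'}2G\le\frac{2\Gamma^2J_k}{\kappa_s'}\le\frac{k+D}{\beta_s},\qquad\beta_s=\frac{\kappa N\sqrt{1-s}}{C_1k}.$$

**Step 4: Integrate.** Return to uniform signs. The Gibbs variational formula gives
$$\log\mathbb Ee^{\beta_sL}=\max_\pi(\beta_s\mathbb E_\pi L-D)\le k .$$
By Step 2 and Cauchy–Schwarz,
$$\mathbb E\exp\Big(\tfrac{\beta_s}2\big(X_s^{H_1}+X_s^{H_2}\big)_+\Big)\le1+e^k\le e^{2k}.$$
Take $C_0=4C_1$. By (3),
$$\frac{\kappa N}{C_0k}R\le\int_0^1\frac{\beta_s}2\big(X_s^{H_1}+X_s^{H_2}\big)_+\frac{ds}{2\sqrt{1-s}}.$$
The measure $ds/(2\sqrt{1-s})$ has total mass one, so Jensen's inequality finishes the proof. ∎

### C.3 Proof of Theorem 1

For each procedure take an infinite i.i.d. sequence of trials. Let $\rho_n$ be the rate on the first $n$ rows, so that $\hat\rho=\rho_n$.

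**Step 1: Halving the table.** We show that

$$\mathbb E(\rho_n-\rho_{2n})_+\le C'/\sqrt N,\qquad N=2n,\quad C'=O\big(C_0\log(8m\Gamma)\big).\tag{5}$$

Fix the $N$ rows of each table, and regard a trial as a row number. This does not change the rate. Weights on identical rows can be averaged, and knowing which copy was drawn is only private randomness.

Choose a random half of each table as in Section C.2. Let $a$ be the rate on the full tables and $b$ the rate on the halves. Averaged over tables, $(a,b)$ has the law of $(\rho_{2n},\rho_n)$. Let $W$ be the function from Appendix B for the full tables, and put
$$\bar a=\max(a,N^{-1/2}),\qquad\kappa=\frac1{2\bar a\sqrt N}\le\frac12 .$$
Neither $W$ nor $\kappa$ depends on the signs.

A *node* $\eta=(h,j,k)$ is a history together with the procedure and length of the next move. Write $|h|$ for the number of trials in $h$, and let $|\eta|=|h|+k$. Let $R_\eta$ be the variable of Lemma 4 for table $j$ and the function $g(\ell)=W(h\ell)-W(h)$. By (2) and Lemma 2, every plan on the half tables satisfies

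$$(1-\kappa)A\le aB+\mathbb E\sum R_\eta.\tag{6}$$

The sum is over visited nodes, and the expectation is over the play with the signs fixed.

The plan may depend on the signs, so we need to control all nodes at once. Define
$$S_\eta=\frac{\kappa N}{C_0k}R_\eta-2k,\qquad\Xi=\sum_\eta(4m)^{-|\eta|}N^{-|h|}e^{S_\eta}.$$
Nodes with $|\eta|=l$ have at most $(2m)^l$ patterns of lengths and procedures. Each pattern can be filled with rows in $N^{|h|}$ ways. Lemma 4 therefore gives $\mathbb E_\zeta\Xi\le1$.

Let $\lambda=\log(8m\Gamma)$. Since $y\le e^y$,
$$R_\eta\le\frac{C_0k}{\kappa N}\Big(2k+\lambda|\eta|+e^{S_\eta-\lambda|\eta|}\Big).$$
A plan visits $\eta$ with probability at most $(2\Gamma/N)^{|h|}$. Using $k\le(2\Gamma)^k$,
$$k\,(2\Gamma/N)^{|h|}e^{-\lambda|\eta|}\le(4m)^{-|\eta|}N^{-|h|}.$$
Along any play, $\sum k|\eta|\le\tau^2$. So for every plan,

$$\mathbb E\sum R_\eta\le\frac{C_0}{\kappa N}\big((2+\lambda)\,\mathbb E\tau^2+\Xi\big).\tag{7}$$

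Suppose that $b>\bar a$, and let $\bar a<r<b$. Lemma 1(b) gives a plan with $A>rB$ and $\mathbb E\tau^2\le2B/\bar a$. Substitute (7) into (6) and divide by $B\ge1$. Since $1/(\kappa N)=2\bar a/\sqrt N$ and $\bar a\le1$,
$$(1-\kappa)r\le\bar a+\frac{2C_0(4+2\lambda+\Xi)}{\sqrt N}.$$
Now $1/(1-\kappa)\le1+2\kappa\le2$ and $2\kappa\bar a=N^{-1/2}$. Letting $r\uparrow b$, we get
$$(b-a)_+\le\frac{2+4C_0(4+2\lambda+\Xi)}{\sqrt N}.$$
This also holds when $b\le\bar a$. Taking expectations proves (5).

**Step 2: The table does not overestimate.** By Lemma 1(c) and the law of large numbers, $\rho_n\to\rho$ almost surely. Summing (5) over $n,2n,4n,\dots$ gives
$$\mathbb E(\hat\rho-\rho)_+=O(C'/\sqrt n).$$

**Step 3: The table does not underestimate.** Assume $\rho>0$ and let $0<r<\rho$. Take the almost surely successful strategy of Lemma 1(b) for the real task, and run its weights on the tables. Generate each trial by proposing a uniform row and accepting it with probability $w/\Gamma$. Give up at the end of the first log during which some row is proposed for the second time.

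This is a legitimate randomized strategy on the tables, because the proposals can be sampled conditionally on the accepted trials. Let $\hat A,\hat B$ be its success probability and expected cost given the tables.

Averaged over tables, the proposals are fresh trials until a row repeats. We can therefore couple the play with a play on the real task, drawing the row numbers independently of that real play. Let $S$ be the number of proposals in the real play. Given the accepted trials, $S$ is a sum of $\tau$ independent geometric variables, each with mean at most $\Gamma$. Hence

$$\mathbb P(\text{a row repeats}\mid\text{accepted trials})\le\frac{\mathbb E[S^2\mid\text{accepted trials}]}{2n}\le\frac{\Gamma^2\tau^2}{n}.\tag{8}$$

It follows that $\mathbb E\hat A\ge1-4\Gamma^2/(r^2n)$ and $\mathbb E\hat B\le1/r$.

By Lemma 1(a), $\hat A^2\le\hat A\le\hat\rho\hat B$. Cauchy–Schwarz gives $(\mathbb E\hat A)^2\le\mathbb E\hat\rho\cdot\mathbb E\hat B$, so $\mathbb E\hat\rho\ge r-8\Gamma^2/(rn)$. Letting $r\uparrow\rho$,
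$$\rho-\mathbb E\hat\rho\le\min\Big(\rho,\frac{8\Gamma^2}{\rho n}\Big)\le\frac{3\Gamma}{\sqrt n}.$$
The theorem follows from $\mathbb E|\hat\rho-\rho|=2\,\mathbb E(\hat\rho-\rho)_++\rho-\mathbb E\hat\rho$. ∎

### C.4 Proof of Theorem 2

Let $f$ be the indicator of the test, and let $V=\max_{Q\in\mathcal C(P)}Q^K(f)$. Each attempt costs $K$ and succeeds with probability at most $V$, and this bound is attained. So $\rho=V/K$. Define $V_n$ in the same way on the first $n$ rows. Constants below depend only on $\Gamma$.

Fix $0<\kappa\le1/2$, and let $\kappa_i=\kappa2^{-i/2}/4$ for $i\ge0$. Then $\sum_i\kappa_i\le\kappa$. Since $f^2=f$, Lemma 4 shows that
$$R_i=\big((1-\kappa_i)V_{2^in}-V_{2^{i+1}n}\big)_+$$
has mean $O(2^{-i/2}K^2/(\kappa n))$. Iterating, and using $V_n\to V$, gives $(1-\kappa)V_n\le V+\sum_iR_i$. Thus
$$\mathbb E(V_n-V)_+\le2\kappa V+O\big(K^2/(\kappa n)\big).$$
The choice $\kappa=\min(1/2,K/\sqrt{Vn})$ makes this $O(K\sqrt{V/n}+K^2/n)$.

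Applying (8) to one optimal log gives $\mathbb EV_n\ge V(1-\Gamma^2K^2/n)$. Combine the two bounds as before, and divide by $K$.

For the audit, note that the resulting error bound is at most $C_\Gamma\max(\rho,1/t)\big(\sqrt{Kt/n}+Kt/n\big)$. So $n=O(Kt/\varepsilon^2)$ suffices in both cases of Definition 3. ∎

## D Section 5 Appendix: Lower Bounds and Noise

### D.1 Proof of Theorem 3

Let $k=\lfloor K/2\rfloor$, $b=\frac\Gamma{1+\Gamma}-\frac12>0$ and $d=\lfloor e^{kb^2/4}\rfloor$. A configuration is a pair $(u,s)\in\{0,1\}^d\times[N]$, and $\mu$ is uniform. Its measurement is a vector $v(s)\in\{0,1\}^d$.

The test finds the coordinate $J$ in which the first $k$ vectors $u$ have the most ones. It passes if one of the next $k$ trials has $v_J=1$.

Put $r=1/(\Gamma(1+\varepsilon)t)$ and $r'=32/t$. Consider two random tasks.

- **Null:** all bits $v_j(s)$ are independent Bernoulli$(r)$.
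- **Planted:** the same, except that one uniformly random coordinate $\theta$ has Bernoulli$(r')$ bits.

Take $N$ large enough that the following holds with probability at least $0.99$ in each case. In the null task, every coordinate has frequency at most $2r$. In the planted task, coordinate $\theta$ has frequency at least $16/t$.

In the null task, $J$ is independent of the next $k$ trials. Every allowable distribution therefore passes with probability at most $2k\Gamma r$, which gives $T\ge(1+\varepsilon)t$.

In the planted task, put weight $\Gamma$ on $u_\theta=1$ and weight 1 elsewhere. This does not change the law of $v$. By Hoeffding's inequality, $\mathbb P(J\ne\theta)\le de^{-kb^2/2}\le1/2$ for large $K$. The test passes with probability at least
$$\tfrac12\big(1-(1-16/t)^k\big)\ge4k/t\ge K/t,$$
so $T\le t$.

Whatever its choices, an auditor of cost $n$ sees at most $n$ distinct vectors $v(s)$, and they are i.i.d. given $\theta$. The $\chi^2$-divergence between the planted and null laws of $n$ such vectors is
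$$\frac1d\Big[\Big(1+\frac{(r'-r)^2}{r(1-r)}\Big)^n-1\Big]\le\frac{e^{O(n/t)}}d .$$
For a small enough constant $c$ and $n\le cKt$, this is at most $d^{-1/2}$. An audit must distinguish the two laws with advantage at least $1/3-0.02$, which is impossible for large $K$. ∎

### D.2 Proof of Theorem 4(a)

Let a *row* be a configuration $\lambda\sim\mu_j$ together with $M$ independent measurements $y_1,\dots,y_M$. Consider the game in which the demon may reweight rows as in Definition 1. Each draw of a row comes with an independent uniform index $i\in[M]$, and produces the trial $(\lambda,y_i)$. Let $\rho^{(M)}$ be the rate of this game.

**Theorem 1 applies to $\rho^{(M)}$, with a constant independent of $M$.** Record the indices in the history. Only Step 1 of the proof changes. Apply Lemma 4 to the average $\bar g$ of $g$ over the new indices. By Jensen's inequality, the mean of $g-\kappa g^2$ is at most $Q^k(\bar g-\kappa\bar g^2)$, so (6) still holds. In the definition of $\Xi$ and in the bound on visiting probabilities, replace $N^{-|h|}$ by $(NM)^{-|h|}$.

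**Comparison with the true rate.** Weights that depend only on $\lambda$ reproduce the true game, so $\rho^{(M)}\ge\rho$.

For general weights $w$, the law $\nu$ of $\lambda$ has weight $\bar w(\lambda)=\mathbb E[w\mid\lambda]\in[1,\Gamma]$, so it is allowable. Given $\lambda$, the reported measurement has density
$$1+\frac1M\sum_{i=1}^M\frac{\mathbb E[w\mid\lambda,y_i=y]-\bar w(\lambda)}{\bar w(\lambda)}$$
with respect to its true law. By independence of the $y_i$,
$$\sum_i\operatorname{Var}\big(\mathbb E[w\mid\lambda,y_i]\,\big|\,\lambda\big)\le\operatorname{Var}(w\mid\lambda)\le\Gamma^2 .$$
So the $\chi^2$-divergence of the reported trial from a true trial under $\nu$ is at most $\Gamma^2/M$.

Let $q$ and $q'$ be the corresponding reported and true laws of a log of length $k$. Subadditivity of squared Hellinger distance gives
$$H^2:=\sum(\sqrt q-\sqrt{q'})^2\le k\Gamma^2/M .$$
Write $q-q'=2\sqrt q(\sqrt q-\sqrt{q'})-(\sqrt q-\sqrt{q'})^2$. For $|g|\le1$ and $\kappa\le1/2$, this yields
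$$q(g)-q'(g)\le2H\sqrt{q(g^2)}+H^2\le\kappa\,q(g^2)+2H^2/\kappa .$$
Apply (2) and Lemma 2 with the function $W$ of the true game, and then Lemma 1(a). We obtain
$$(1-\kappa)\rho^{(M)}\le\rho+\frac{2\Gamma^2}{\kappa M}.$$

Take $\kappa=\varepsilon/16$ and $M=\lceil512\Gamma^2t/\varepsilon^2\rceil$. If $T\le t$, then $\rho^{(M)}\ge1/t$. If $T\ge(1+\varepsilon)t$, then $\rho^{(M)}\le(1-\varepsilon/4)/t$. By Theorem 1, $O(t^2/\varepsilon^2)$ rows distinguish these cases, and each row costs $M$ trials. ∎

### D.3 Proof of Theorem 4(b)

Each configuration will carry a visible vector and a label that training rarely reveals. We hide a direction in the labels through a periodic function, a device familiar from continuous LWE [7].

**Parameters.** Let $K$ be the largest even integer at most $t/2$. Let $X\sim N(0,1)$, with density $\varphi$, and let $c$ be the unique solution of $\mathbb E\psi(X-c)=0$. Set
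$$\omega=\sqrt{32\log K},\qquad a=\frac{(\Gamma-1)\varphi(c)}{2\Gamma},\qquad\beta=\frac a{4\Gamma\omega},\qquad\Delta=\frac{a\beta}\omega\asymp\frac1{\log K},$$
$$d=\Big\lfloor\frac{K^2}{\log^5K}\Big\rfloor,\qquad\alpha=\frac{\log^2K}K .$$

**Tasks.** Let $\mu$ be uniform on $[N]$. Each configuration independently receives a vector $v\sim N(0,I_d)$ and a label $s\in\{\pm1\}$. Training reports $(v,y)$, where on each run $y=s$ with probability $\alpha$ and $y=0$ otherwise.

- **Null:** the labels are uniform and independent of the vectors.
- **Planted:** draw $\theta\sim N(0,I_d/d)$, and let $\mathbb E[s\mid v,\theta]=\sin(\omega(\langle\theta,v\rangle-c))$.

For a search distribution $\nu$, define $F(\nu)=\|\mathbb E_\nu v\|+\beta\,\mathbb E_\nu s$.

**The optimum of $F$ differs between the tasks.** We first compute with the population law of $(v,s)$. In the null case, for any unit vector $e$ and any weights $w$,
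$$\mathbb E\big[w(\langle e,v\rangle-c+\beta s)\big]\le\mathbb E\psi(X-c+\beta s)=\frac{\Gamma-1}2\,\mathbb E(\beta-|X-c|)_+\le\Gamma\beta^2=\frac\Delta4 .$$
Since $\mathbb Ew\ge1$, this gives $F\le c+\Delta/4$.

In the planted case, $|\|\theta\|-1|\le d^{-1/4}$ with probability $1-o(1)$. Put $X=\langle\theta,v\rangle/\|\theta\|$ and $w=1+(\Gamma-1)\mathbf 1_{X>c}$. Then $\mathbb E[w(X-c)]=0$. Integration by parts gives
$$\int_c^\infty\sin(\omega(x-c))\varphi(x)\,dx=\frac{\varphi(c)}\omega+O(\omega^{-2}),$$
while $|\mathbb E\sin(\omega(X-c))|\le e^{-\omega^2/2}$. Replacing $\|\theta\|$ by 1 changes $\mathbb E[ws]$ by $O(\omega d^{-1/4})$. For large $K$ we therefore have $\mathbb E[ws]\ge\Gamma a/\omega$. Since $\mathbb Ew\le\Gamma$, this gives $F\ge c+\Delta$.

Now take $N$ large. The law of large numbers applies uniformly over the compact set of unit vectors $e$. So, with probability $1-o(1)$:

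- every allowable $\nu$ has $F(\nu)\le c+\Delta/3$ in the null task;
- some allowable $\nu$ has $F(\nu)\ge c+2\Delta/3$ in the planted task;
- in both tasks, every allowable $\nu$ has $\mathbb E_\nu vv^\top\preceq2\Gamma I$.

**The goal.** From a log of $K$ trials, compute the averages $\bar v,\bar v'$ of the vectors in its two halves and the average $\bar y$ of the reports. The log passes if
$$\sqrt{\langle\bar v,\bar v'\rangle_+}+\beta\bar y/\alpha\;\ge\;c+\Delta/2 .$$
The inner product has mean $\|\mathbb E_\nu v\|^2$ and variance $O(1/K+d/K^2)=o(\Delta^4)$. The second term has mean $\beta\,\mathbb E_\nu s$ and variance at most $\beta^2/(\alpha K)=o(\Delta^2)$.

By Chebyshev's inequality, the statistic is within $\Delta/10$ of $F(\nu)$ with probability $1-o(1)$, uniformly in $\nu$. Thus $T\le2K\le t$ in the planted task, and $T/K\to\infty$ in the null task.

**The tasks are indistinguishable.** Consider an auditor of cost $n\le K^3/\log^9K$. Draw in advance the $n$ vectors that it will receive at new configurations. In both cases they are i.i.d. Gaussian, and they are independent of $\theta$.

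Put $l=\lfloor K^2/\log^{6.5}K\rfloor$. Since $\alpha n=o(l)$, at most $l$ labels are revealed with probability $1-o(1)$.

The squared distance from one vector to the span of $l'\le l$ others has law $\chi^2_{d-l'}$. It is below $d/4$ with probability $e^{-\Omega(d)}$. There are $e^{O(l\log n)}=e^{o(d)}$ such choices. So with probability $1-o(1)$, all these squared distances are at least $d/4$.

Fix such vectors, the coins that decide when a label is revealed, and the auditor's randomness. Consider the moment when one of the first $l$ new labels is revealed in the planted task. Condition on all earlier labels and on the values $\langle\theta,v\rangle$ at their configurations.

The auditor's choices depend on $\theta$ only through these labels. So the new value $\langle\theta,v\rangle$ is conditionally Gaussian with variance at least $1/4$. The new label then has conditional mean at most $e^{-\omega^2/8}=K^{-4}$ in absolute value. This bound persists when we condition only on what the auditor has seen.

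The two transcripts can therefore be coupled to agree with probability $1-lK^{-4}-o(1)=1-o(1)$. No audit of this cost exists. ∎
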